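# Standard Errors for Panel Data When Neither Dimension Is Ordered

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the variance of the normalized sum of an $N\times T$ array that is weakly dependent along both dimensions. No ordering, distance or clustering is observed for either dimension, and neither stationarity nor separability is imposed. Suppose that moments of some order above two are bounded, and that dependence decays polynomially outside unknown row and column neighbourhoods. As $N,T\to\infty$, the variance can then be estimated uniformly consistently if and only if $\log\max(N,T)=o(\min(N,T))$. For sub-Gaussian linear arrays with polynomially related $N$ and $T$, the minimax rate is found, up to constants, for every decay profile. With $D$ unknown neighbours per row and column it is $\min\{1,(D^3\log m/m)^{1/2}\}$, where $m=\min(N,T)$. The estimator uses an exhaustive search. Any fixed accuracy can be reached in quasi-polynomial time, and polynomial time suffices under an extra condition that covers weakly dependent separable covariances.

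## 1 Introduction

Consider a panel $\{u_{it}\mid i\in[N],\,t\in[T]\}$, where $[L]=\{1,\dots,L\}$, and put $n=NT$. The usual description of weak dependence along both dimensions is

$$
E[u_{it}]=0,\qquad E[u_{it}u_{js}]=\alpha_{ij,ts},\qquad \sum_{i,j,t,s}|\alpha_{ij,ts}|=O(n).\tag{1.1}
$$

Inference rests on the normalized sum and its variance,

$$
S=\frac1{\sqrt n}\sum_{i,t}u_{it},\qquad \sigma^2=E[S^2].\tag{1.2}
$$

Gao, Peng and Yan (2024) start from (1.1) and ask whether $\sigma^2$ is estimable. Condition (1.1) treats the two indices symmetrically and is unchanged by relabelling either of them. Their answer, the dependent wild bootstrap, also uses the fact that dependent periods are close in a known order. So do Driscoll and Kraay (1998) and Gonçalves (2011). Many two-way datasets have no such order: regions by industries, stores by products, or exporters by destinations. Even when the columns are dates, (1.1) permits dependence at long, unknown lags.

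Other methods replace the order by other information. Spatial estimators need an observed, possibly noisy, distance (Conley, 1999; Kelejian and Prucha, 2007). Two-way clustering takes observations that share neither a row nor a column to be uncorrelated (Cameron, Gelbach and Miller, 2011; Menzel, 2021).

The two studies closest in purpose are Bai, Choi and Liao (2024) and DellaVigna, Imbens, Kim and Ritzwoller (2025). The first learns which units are dependent from an ordered time series. The second learns this from a collection of outcomes, under a sparse and separable covariance. Zhou (2014) estimates separable models from a single matrix. Without order or separability, however, $\sigma^2$ can be far from the average variance even though the entries within every row and every column are independent; see Example 2.

This paper answers the question when the neighbourhoods in both dimensions are unknown. It makes three contributions.

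1. **A necessary and sufficient condition.** Under bounded $p$th moments, $p>2$, and polynomial decay of dependence, uniformly consistent estimation is possible exactly when
$$
r=\Big(\frac{\log N}{T}+\frac{\log T}{N}\Big)^{1/2}\to0.\tag{1.3}
$$
Neither $p$ nor the decay exponent has to be known. The resulting $t$-ratios are asymptotically normal when $\sigma^2$ is bounded away from zero.

2. **Minimax rates.** For sub-Gaussian linear arrays with polynomially related $N$ and $T$, matching upper and lower bounds hold for every decay profile. The rate with ordered columns is also determined, which measures the value of knowing the order.

3. **Computation.** Two algorithms avoid the exhaustive search in the definition of the estimator. One works to a fixed accuracy, and the other needs an extra covariance condition.

The closest mathematical precedent is Wu, Xu and Yu (2023). They test whether two symmetric $m\times m$ Gaussian matrices are correlated through an unknown permutation, and find the critical correlation to be of order $(\log m/m)^{1/2}$. That problem is an analogue of the case of one neighbour and a common correlation. Here the covariances are heterogeneous and of either sign, neighbourhoods may grow, and the target is a variance.

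Section 2 presents the setup, the method and the theory. Section 3 treats computation, and Section 4 concludes. Proofs are in the appendices.

Throughout, $N,T\to\infty$ and $m=\min(N,T)$. The symbol $|\cdot|$ denotes absolute value, cardinality or spectral norm; $\|\cdot\|$ is the Euclidean or Frobenius norm; and $\|X\|_p=(E|X|^p)^{1/p}$. Cells are written $a=(i,t)$ and $b=(j,s)$, with $\alpha_{ab}=\alpha_{ij,ts}$. Positive constants $c,C$ may change between lines and do not depend on $N$ or $T$.

## 2 The Setup and Asymptotic Theory

Section 2.1 gives the dependence condition. Section 2.2 introduces the estimator and characterizes consistency, and Section 2.3 derives the optimal rates. Section 2.4 treats regressions and unbalanced data.

### 2.1 The Setup

A *graph* on $[N]$ is a symmetric set of ordered pairs that contains every $(i,i)$. Its *degree* is the largest number of neighbours of a vertex, counting the vertex itself. A *window* is a pair $W=(G,H)$ of graphs on $[N]$ and $[T]$. Let $\mathcal W_D$ be the set of windows whose two graphs have degree at most $D$.

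Write $a\sim_W b$ if $(i,j)\in G$ and $(t,s)\in H$. An array is *$W$-dependent* if two subarrays are independent whenever no cell of one is a neighbour of a cell of the other. The covariance omitted by a window is measured by

$$
\beta(W)=\frac1n\sum_{a\not\sim_W b}|\alpha_{ab}|,\qquad \beta_D=\min_{W\in\mathcal W_D}\beta(W).
$$

**Assumption 1.** Fix $M\ge2$, $p>2$ and $\gamma>0$. Every cell has $E[u_a]=0$ and $\|u_a\|_p\le M$. For each $D\ge1$ there are a window $W_D\in\mathcal W_D$ and a centred $W_D$-dependent array $v^D$, possibly on an extended probability space, with $\|v_a^D\|_p\le M$ and

$$
\beta(W_D)\le MD^{-\gamma},\qquad \frac1n\sum_{a,b}\big|\operatorname{Cov}(u_a-v^D_a,\,u_b-v^D_b)\big|\le MD^{-\gamma}.
$$

Let $\mathcal P$ be the class of these laws. It is invariant under permutations of rows and of columns, and the case $D=1$ gives (1.1).

**Example 1.** Let $u_a=g_a(\varepsilon)$ be centred with bounded $p$th moments, where $\varepsilon$ is an $N\times T$ array of independent variables. Following Wu (2005), let $\lambda_{ab}$ be the $L_2$ change in $u_a$ when $\varepsilon_b$ is replaced by an independent copy. Suppose that $\lambda_{ab}\le\phi_{ij}\psi_{ts}$, where $\phi$ and $\psi$ are symmetric, nonnegative and satisfy

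$$
\max_i\sum_j\phi_{ij}^{\,q}+\max_t\sum_s\psi_{ts}^{\,q}\le C\quad\text{for some }q\in(0,1).
$$

Then Assumption 1 holds for some $M$ and $\gamma$. For instance, rows and columns may occupy distinct unobserved points of two lattices, with $\phi$ and $\psi$ decaying in distance at a power above the lattice dimension.

**Example 2.** Split the rows into unknown pairs $\{i,\pi(i)\}$ and the columns into unknown pairs $\{t,\tau(t)\}$. Let $u$ be Gaussian with unit variances, correlation $\rho$ between $u_{it}$ and $u_{\pi(i)\tau(t)}$, and no other correlation. Assumption 1 holds and $\sigma^2=1+\rho$. The variance estimators clustered by row, by column or both ways all have expectation one. If $|\tau(t)-t|=T/2$, so does every Driscoll–Kraay estimator that uses only lags below $T/2$.

### 2.2 The Stable Window Method

For windows $W=(G,H)$ and $W'=(G',H')$, put

$$
Q(W)=\frac1n\sum_{a\sim_Wb}u_au_b,\qquad W\vee W'=(G\cup G',\,H\cup H').
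$$

If $W$ contains the dependent pairs, enlarging it leaves $E[Q]$ unchanged. This suggests choosing the window that is least sensitive to enlargement:

$$
\widehat W\in\arg\min_{W\in\mathcal W_D}\ \max_{W'\in\mathcal W_D}\big|Q(W\vee W')-Q(W)\big|,\qquad \widehat\sigma^2_D=Q(\widehat W).\tag{2.1}
$$

Comparing two candidates through a common enlargement is an idea of Goldenshluger and Lepski (2011).

**Lemma 2.1.** Let $\widetilde Q$ be any function on windows with $|\widetilde Q(W)-E[Q(W)]|\le\Delta$ for all $W\in\mathcal W_{2D}$. Then rule (2.1), applied to $\widetilde Q$, returns a value within $2\beta_D+3\Delta$ of $\sigma^2$.

The rule need not recover the true neighbourhoods. It avoids overfitting because $\log|\mathcal W_D|\le Dnr^2$, which is small relative to $n$ when $r$ is small.

**Theorem 2.1.** Let $\mathcal P$ be the class in Assumption 1.

1. If $r\to0$ and $D=\lceil\log(1/r)\rceil$, then
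$$\sup_{\mathcal P}E|\widehat\sigma_D^2-\sigma^2|\to0.$$
Along every sequence in $\mathcal P$ with $\liminf\sigma^2>0$, the ratio $S/|\widehat\sigma^2_D|^{1/2}$ converges in distribution to $N(0,1)$.

2. If $\liminf r>0$, there is $c>0$ such that
$$
\liminf\ \inf_{\widetilde\sigma^2}\ \sup_{\mathcal P}\Pr\big(|\widetilde\sigma^2-\sigma^2|>c\big)\ge\tfrac13,
$$
where the infimum is over all estimators.

The second part uses only arrays with entries $\pm1$, whose rows form independent groups of size one or two. Its proof shows that, with exponentially many rows, such a panel can be asymptotically no more informative than a single Gaussian vector with unknown dependent pairs.

### 2.3 Optimal Rates

A *profile* is a nonincreasing function $\delta:\{1,2,\dots\}\to[0,1]$ with $\delta(1)=1$. It may depend on $(N,T)$. In this subsection the following condition replaces Assumption 1.

**Assumption 2.** Fix $M\ge2$. The array satisfies $\operatorname{vec}(u)=B\varepsilon$ with $|B|\le M$. The vector $\varepsilon$ has any finite length, and its entries are independent with mean zero, variance one and $E[e^{x\varepsilon_k}]\le e^{M^2x^2/2}$ for all $x$. Moreover, $\beta_D\le M\delta(D)$ for every $D$.

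Call this class $\mathcal L(\delta)$. Let $\mathcal L_{\rm ord}(\delta)$ be the subclass in which the last bound is met by a window whose column graph is $\{|t-s|<D/2\}$. The row graph remains unknown. Define

$$
\varrho=\min_{D\ge1}\{\delta(D)+D^{3/2}r\},\qquad \varrho_{\rm ord}=\min_{D\ge1}\{\delta(D)+(D/T)^{1/2}\}.
$$

The degree can be chosen by the method of Lepski (1990). Put $\overline D=\lfloor r^{-2/3}\rfloor+1$, and let $\widehat D$ be the smallest $D\le\overline D$ such that

$$
|\widehat\sigma_D^2-\widehat\sigma_{K}^2|\le2\kappa K^{3/2}r\quad\text{for all }D\le K\le\overline D.
$$

**Theorem 2.2.** The following statements hold for every sequence of profiles, with constants that do not depend on the profiles.

1. If $r\le1$ and $\kappa$ exceeds a constant depending only on $M$, then
$$
\sup_{\mathcal L(\delta)}\Pr\big(|\widehat\sigma^2_{\widehat D}-\sigma^2|>9\kappa\varrho\big)\to0.
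$$

2. If $\max(N,T)\le m^{k_0}$ for a fixed $k_0$, then for some $c>0$,
$$
\liminf\ \inf_{\widetilde\sigma^2}\ \sup_{\mathcal L(\delta)}\Pr\big(|\widetilde\sigma^2-\sigma^2|>c\varrho\big)\ge\tfrac13.
$$

3. Over $\mathcal L_{\rm ord}(\delta)$, a Driscoll–Kraay estimator with the truncated kernel and a bandwidth depending on $\delta$ has mean absolute error at most $C\varrho_{\rm ord}$. The lower bound of part 2 holds over this class with $\varrho_{\rm ord}$ in place of $\varrho$. No relation between $N$ and $T$ is required.

For polynomially related $N$ and $T$, the theorem gives these minimax rates.

| Dependence | Columns ordered | Neither dimension ordered |
|---|---|---|
| $\delta(D)=D^{-\gamma}$ | $T^{-\gamma/(2\gamma+1)}$ | $(\log m/m)^{\gamma/(2\gamma+3)}$ |
| $\delta(D)=e^{1-D}$ | $(\log T/T)^{1/2}$ | $(\log m)^2/m^{1/2}$ |
| $\delta(D)=1\{D<D_0\}$, $D_0\ge2$ | $\min\{1,(D_0/T)^{1/2}\}$ | $\min\{1,(D_0^3\log m/m)^{1/2}\}$ |

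In a square panel with boundedly many neighbours, losing the order costs only a factor $\sqrt{\log m}$. With growing neighbourhoods, consistency is possible exactly when $D_0^3\log m=o(m)$.

Part 3 also bears on conventional panels. It shows that no method, including thresholding, can use a large cross-section to improve the time series rate over this class.

### 2.4 Application to Regressions and Unbalanced Data

In practice the method is applied to estimated scores.

**Theorem 2.3.** Let $r\to0$ and $D=\lceil\log(1/r)\rceil$. Suppose that a scalar estimator satisfies

$$
\sqrt n(\widehat\theta-\theta_0)=n^{-1/2}\sum_az_a+o_P(1),
$$

where $z$ satisfies Assumption 1 and the variance of the leading term is bounded away from zero. Let $\widehat\sigma_D^2$ be computed from an array $\widehat z$ with $D^4\|\widehat z-z\|^2/n\to_P0$. Then $\sqrt n(\widehat\theta-\theta_0)/|\widehat\sigma^2_D|^{1/2}$ converges in distribution to $N(0,1)$.

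**Corollary 2.1.** Let $y_{it}=x_{it}^\top\theta_0+\mu_i+\nu_t+u_{it}$, where $u$ satisfies Assumption 1 and the regressors are nonrandom, bounded and of fixed dimension. Let $\ddot x_a$ be the two-way demeaned regressors, and suppose that $\Sigma=n^{-1}\sum_a\ddot x_a\ddot x_a^\top\succeq cI$. Let $\widehat\theta$ and $\widehat u$ be the within estimator and its residuals. For a fixed vector $e$, suppose that $\liminf n\operatorname{Var}(e^\top\widehat\theta)>0$. If $r\to0$, the conclusion of Theorem 2.3 holds for $e^\top\widehat\theta$ with $\widehat z_a=e^\top\Sigma^{-1}\ddot x_a\widehat u_a$.

Assumption 1 is preserved when the cells are multiplied by nonrandom zeros and ones. Theorems 2.1(1) and 2.3 therefore cover unbalanced panels with a nonrandom pattern of missing cells. One sets the missing scores to zero and keeps the stated variance conditions.

## 3 Numerical Implementation

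Direct evaluation of (2.1) takes exponential time. The first shortcut applies when dependence between rows is visible within columns, and conversely. Suppose that, for $i\ne j$ and $t\ne s$ respectively,

$$
\sum_{t,s}|\alpha_{ij,ts}|\le M_1\Big|\sum_t\alpha_{ij,tt}\Big|,\qquad \sum_{i,j}|\alpha_{ij,ts}|\le M_1\Big|\sum_i\alpha_{ii,ts}\Big|.\tag{3.1}
$$

This covers $\alpha_{ij,ts}=\phi_{ij}\psi_{ts}$ when the absolute entries of each factor sum to at most $M_1$ times its trace. It excludes Example 2.

Among graphs of degree at most $D$, choose $\check G$ to maximize $\sum_{(i,j)\in G}|\sum_tu_{it}u_{jt}|$, and choose $\check H$ analogously. These are maximum-weight degree-constrained subgraph problems, which are solvable in polynomial time (Gabow, 1983).

**Proposition 3.1.** Suppose that (3.1) holds with $M_1$ fixed. Then Theorems 2.1(1) and 2.2(1) hold with $Q(\check G,\check H)$ in place of $\widehat\sigma_D^2$, where the lower limit for $\kappa$ also depends on $M_1$.

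The second shortcut needs no extra condition.

**Proposition 3.2.** Fix $\epsilon>0$ and the constants of Assumption 1, and let $r\to0$. There is an estimator, computable in $\exp(C\log N\log T)$ operations, with

$$
\limsup\ \sup_{\mathcal P}\Pr(|\widetilde\sigma^2-\sigma^2|>\epsilon)\le\epsilon.
$$

The estimator and $C$ depend on $(\epsilon,M,p,\gamma)$.

## 4 Conclusion

For arrays that are weakly dependent in the sense of Assumption 1, standard errors do not require an ordering or a distance in either dimension. The variance is uniformly estimable precisely when neither dimension is exponentially larger than the other. For sub-Gaussian linear arrays of polynomial shape, Theorem 2.2 gives the exact order of the accuracy lost by not knowing the neighbourhoods.

The paper does not provide a polynomial-time consistent estimator for all of $\mathcal P$, and it does not study finite-sample performance. Example 2 is closely related to Gaussian graph matching, so the methods of Ding and Li (2022) may help with the first of these questions.

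## Appendix A

### A.1 Outline and Notation

The upper bounds combine Lemma 2.1 with the uniform deviation bounds of Lemma B.1. The lower bounds use the testing argument of Lemma B.2 and the exponential moment bound of Lemma B.3. Theorem 2.1(2) also uses Lemma B.4, which exchanges hidden pairs of rows for a random perturbation of their marginal law.

A *signed window* is a window whose pairs carry symmetric signs $\pm1$. Identify $G$ and $H$ with their signed adjacency matrices. For an array $x$, put

$$
Q_x(W)=n^{-1}\operatorname{vec}(x)^\top(H\otimes G)\operatorname{vec}(x).
$$

Thus $Q=Q_u$ when all signs are positive. If the degrees are at most $D$, then $|H\otimes G|\le D^2$, and so

$$
|Q_x(W)-Q_y(W)|\le D^2n^{-1}\|x-y\|\,\|x+y\|.\tag{A.1}
$$

Let $\Delta_D$ be the maximum of $|Q_u(W)-E[Q_u(W)]|$ over signed windows of degree at most $2D$.

### A.2 Proofs of Main Results

**Verification of Example 1.** Reveal the innovations one at a time. Orthogonality of the resulting martingale differences gives

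$$
|\alpha_{ab}|\le\sum_e\lambda_{ae}\lambda_{be},\tag{A.2}
$$

where $e$ ranges over cells. The same inequality holds for any square-integrable functions of $\varepsilon$, with their own coefficients. The row and column sums of $(\lambda_{ae})$ and $(\lambda_{ae}^q)$ are bounded.

For $0<x\le1$, join $i,j$ if $\phi_{ij}\ge x$, and join $t,s$ if $\psi_{ts}\ge x$. This window has degree at most $Cx^{-q}$, and $\sum_{e\not\sim a}\lambda_{ae}\le Cx^{1-q}$. Put $v_a=E[u_a\mid\varepsilon_e,\,e\sim a]$. Let $W$ join the rows, and the columns, that are within two steps of each other. Its degree is at most $Cx^{-2q}$, and $v$ is $W$-dependent.

If $a\not\sim_Wb$, no cell neighbours both $a$ and $b$ in the first window. Hence (A.2) gives $\beta(W)\le Cx^{1-q}$.

Resampling the omitted innovations one at a time gives $\|u_a-v_a\|_2\le Cx^{1-q}$. The dependence coefficients of $u_a-v_a$ are therefore at most

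$$
\min(2\lambda_{ae},Cx^{1-q})\le C\lambda_{ae}^qx^{(1-q)^2}.
$$

By (A.2), the covariance sum in Assumption 1 is at most $Cx^{2(1-q)^2}$. Take $x$ of order $D^{-1/(2q)}$. For bounded $D$, use the window of degree one and $v=0$, enlarging $M$ if necessary. ∎

**Proof of Lemma 2.1.** Let $W^*$ attain $\beta_D$. For every $W'$, the number $E[Q(W^*\vee W')]$ is within $\beta_D$ of both $E[Q(W^*)]$ and $\sigma^2$. The criterion in (2.1) is thus at most $\beta_D+2\Delta$ at $W^*$, and hence at $\widehat W$. Therefore

$$
|\widetilde Q(\widehat W)-\sigma^2|\le|\widetilde Q(\widehat W)-\widetilde Q(\widehat W\vee W^*)|+|\widetilde Q(\widehat W\vee W^*)-\sigma^2|\le(\beta_D+2\Delta)+(\beta_D+\Delta).\qquad∎
$$

**Proof of Theorem 2.1(1).** Lemmas 2.1 and B.1 give

$$
E|\widehat\sigma_D^2-\sigma^2|\le2MD^{-\gamma}+CD^{5/2}r^{\omega}\to0.
$$

For normality, use Theorem 2.7 of Chen and Shao (2004). It concerns $n$ centred variables $X_a$ whose sum has variance one and whose dependency graph has bounded degree. For $2<p'\le3$, it bounds the Kolmogorov distance of the sum from $N(0,1)$ by $Cn\max_aE|X_a|^{p'}$.

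Let $S^K=n^{-1/2}\sum_av_a^K$, so that $\|S-S^K\|_2^2\le MK^{-\gamma}$. For each sufficiently large fixed $K$, the variance of $S^K$ is bounded away from zero. The cited theorem, with $p'=\min(p,3)$, shows that $S^K/\|S^K\|_2$ is asymptotically standard normal. Letting $K\to\infty$ gives the same for $S/\sigma$. Slutsky's theorem completes the proof. ∎

**Proof of Theorem 2.1(2).** By transposition, assume that $T\le N$. Then $\log T/N\to0$, so $\log N\ge cT$ eventually. Let $d$ be the largest multiple of four not exceeding $\min\{T,(\log_2N)/10\}$. Thus

$$
d\ge c'T,\qquad 2^d\le N^{1/10}.
$$

Fill the last $T-d$ columns with independent uniform signs, independent of everything else.

The first $d$ entries of each row lie in $\mathcal X=\{-1,1\}^d$. Densities and integrals refer to the uniform probability measure, and kernels are regarded as operators on $L_2(\mathcal X)$. With $x_I=\prod_{t\in I}x_t$, the kernel

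$$
\Pi(x,y)=\sum_{I\subset[d],\,|I|\ge2}x_Iy_I
$$

is the projection onto the functions orthogonal to $1,x_1,\dots,x_d$.

*Step 1: two priors.* Let $\eta\in\{0,1/4\}$. Draw $A$ from the law $\mathcal A(d/4,1)$ of Appendix B, and put

$$
\Lambda=\frac18\begin{pmatrix}I&\eta A\\ \eta A^\top&I\end{pmatrix}.
$$

Up to a permutation, $\Lambda$ is block diagonal with blocks $\Lambda_k$ of size one or two. Let $x^{(k)}$ be the corresponding subvectors, and define

$$
K(x,y)=\prod_k\big(1+x^{(k)\top}\Lambda_ky^{(k)}\big)=1+x^\top\Lambda y+R(x,y).
$$

Each factor is at least $1/2$. So $K$ is a symmetric probability density with uniform marginals, and $K\ge2^{-d}$. Its operator is a contraction, and $R=\Pi K\Pi$. Hence $0\preceq\Pi-R\preceq2\Pi$.

Draw a centred Gaussian function $g$ on $\mathcal X$ with covariance kernel $\Pi-R$. Put $\vartheta=1/(16N)$ and $f=1+\sqrt\vartheta\,g$. Call $g$ *small* if $\max_x|\sqrt\vartheta\,g(x)|\le N^{-1/4}$, and replace it by zero if it is not small. Independently, draw the random matching $\pi_1$ of Lemma B.4.

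Given $(A,g,\pi_1)$, let unmatched rows have density $f$, and let matched pairs have density

$$
f(x)f(y)+K(x,y)-1.\tag{A.3}
$$

These groups of rows are independent. For large $N$, (A.3) is at least $2^{-d}-3N^{-1/4}>0$. Both of its marginals equal $f$. Each value of $\eta$ thus defines a prior on laws of $u$. Denote the resulting mixture by $\overline P_\eta$.

*Step 2: the laws belong to $\mathcal P$.* The entries are signs. They are centred because $g$ is orthogonal to $x_1,\dots,x_d$. Covariances between distinct entries of a row are at most $N^{-1/4}$ in absolute value. The cross-covariance matrix of two matched rows is exactly $\Lambda$.

For $D=1$, take $v=0$. The absolute covariances of each cell sum to at most $1+dN^{-1/4}+5/32\le2$.

For $2\le D<d$, use the window formed by $\pi_1$ and the blocks of $\Lambda$. Let $v$ have the law obtained by setting $g=0$, which has this window as a dependency graph. Couple $u$ and $v$ independently across groups of rows, so that each group differs with probability at most $2N^{-1/4}$. Both quantities in Assumption 1 are then at most $16dN^{-1/4}$. This is eventually below $d^{-\gamma}$.

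For $D\ge d$, use $\pi_1$ and the complete graph on the first $d$ columns, and take $v=u$.

*Step 3: the variances are separated.* The sum of the entries of $\Lambda$ is $d(1+\eta/2)/8$. Since $2|\pi_1|/N\to_P1/16$, under either prior

$$
\sigma^2=1+\frac{d}{128T}\Big(1+\frac\eta2\Big)+o_P(1).
$$

The two leading terms differ by at least $c'/1024$.

*Step 4: reduction to one Gaussian vector.* Fix $A$, and first ignore the replacement of $g$ by zero. Let $h(x)=\zeta^\top x+g_0(x)$, where $\zeta\sim N(0,\Lambda)$ and $g_0$ is an independent centred Gaussian function with covariance $\Pi$.

By Lemma B.4(1), averaging the density of the rows over $\pi_1$ gives $L(f,K-1)$. Two applications of Lemma B.4(2) give

$$
E_g\,L(f,K-1)=L\big(1,\;x^\top\Lambda y+\Pi\big)=E_h\prod_{i=1}^N\big(1+\sqrt\vartheta\,h(x_i)\big),\tag{A.4}
$$

where $x_i$ in the last product denotes the $i$th row.

Now account for the replacement. Both $g$ and $h$ integrate to zero and have covariance operators of norm at most two. Their pointwise variances are at most $2^{d+1}$. A Gaussian tail bound shows that each fails to be small with probability at most $2N^{1/10}\exp(-4N^{2/5})$. Diagonalizing the covariance also gives

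$$
E\exp\Big(\frac18\int g^2\Big)\le2^{2^d/2}\le\exp(N^{1/10}),
$$

and likewise for $h$. By Lemma B.4(3) and the Cauchy–Schwarz inequality, replacing non-small functions by zero changes each side of (A.4) by $o(1)$ in $L_1$, uniformly in $A$.

Consequently, $\overline P_\eta$ is within $o(1)$ in total variation of the following experiment. Draw $A$ and $\zeta$, form $h$, replace it by zero unless it is small, and sample the rows independently from $1+\sqrt\vartheta\,h$. Given $\zeta$, this experiment depends on neither $A$ nor $\eta$. The total variation distance between $\overline P_0$ and $\overline P_{1/4}$ is therefore at most that between the two marginal laws of $\zeta$, plus $o(1)$.

*Step 5: conclusion.* Apply Lemma B.2(1) to $\sqrt8\,\zeta$, and then Lemma B.3 with $D=1$ and $\mu_k=16^{-k}$. Here $\bar\mu=16/225$. The $\chi^2$ divergence between the two laws of $\zeta$ is at most $\exp(\bar\mu e^{\bar\mu})-1<0.1$. Their total variation distance is thus below $0.16$. Lemma B.2(2) and Step 3 prove the result. ∎

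**Proof of Theorem 2.2.** When $r\le1$, let $D_*$ be the largest $D$ with $\delta(D)\ge D^{3/2}r$. Then $D_*+1\le\overline D$, and monotonicity gives

$$
D_*^{3/2}r\le\varrho\le2(D_*+1)^{3/2}r\le6D_*^{3/2}r.\tag{A.5}
$$

(1). On the event in Lemma B.1(2), Lemma 2.1 gives

$$
|\widehat\sigma_D^2-\sigma^2|\le\kappa D^{3/2}r\quad\text{for all }D_*<D\le\overline D.
$$

Hence $\widehat D\le D_*+1$. Comparison with $\widehat\sigma^2_{D_*+1}$ bounds the error by $3\kappa(D_*+1)^{3/2}r\le9\kappa\varrho$.

(2). Assume that $T\le N$, and put $r_0=(\log T/T)^{1/2}$. Then $r_0\le r\le\sqrt{k_0+1}\,r_0$. Let

$$
D=D_*\le T^{1/3},\qquad \rho=D^{3/2}r_0/10\le\delta(D)/10,\qquad \ell_1=\lfloor N/4\rfloor,\qquad\ell_2=\lfloor T/4\rfloor.
$$

Draw $A_1\sim\mathcal A(\ell_1,D)$ and $A_2\sim\mathcal A(\ell_2,D)$ independently.

Consider the block formed by the first $\ell_1$ rows and first $\ell_2$ columns, and the block formed by the next $3\ell_1$ rows and next $3\ell_2$ columns. Let $u$ be Gaussian with unit variances, cross-covariance $\rho A_2\otimes A_1$ between these blocks, and no other correlation. Its covariance matrix has norm at most $1.1$. Also $\beta_1\le\rho\le\delta(D)$ and $\beta_{D+1}=0$. The law is therefore in $\mathcal L(\delta)$, and by (A.5)

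$$
\sigma^2-1=2\rho\,\ell_1\ell_2/n\ge c\varrho.
$$

Compare the mixture of these laws with the i.i.d. standard normal array. Let tildes denote independent copies, and put

$$
x_k=\operatorname{tr}\{(A_1\widetilde A_1^\top)^k\},\qquad y_k=\operatorname{tr}\{(A_2\widetilde A_2^\top)^k\},\qquad Y=\sum_{k\ge1}k\rho^{2k}y_k.
$$

Lemma B.2(1), followed by Lemma B.3 applied to $A_1$ with the other matrices fixed, gives

$$
1+\chi^2=E\exp\Big(\sum_{k\ge1}\frac{\rho^{2k}}kx_ky_k\Big)\le E\exp\big(Ye^{Y/D^2}\big).
$$

All entries of $(A_2\widetilde A_2^\top)^k$ lie in $[0,1/D]$. Hence $0\le Y\le\rho^2T/D=D^2(\log T)/100$. Put $\tau=T^{1/100}$. Splitting according to whether $Y\le D^2$ yields

$$
1+\chi^2\le E[e^{3Y}]+E[e^{\tau Y}1\{Y>D^2\}]\le E[e^{3Y}]+e^{-\tau D^2}E[e^{2\tau Y}].
$$

For $s\in\{3,2\tau\}$, apply Lemma B.3 to $A_2$ with $\mu_k=sk^2\rho^{2k}$. Since $\rho\le1/10$, we have $\bar\mu\le2s\rho^2$. Also $\bar\mu/D^2\le sD(\log T)/T\to0$. Thus $E[e^{sY}]\le e^{3s\rho^2}$ eventually, and

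$$
1+\chi^2\le e^{0.09}+e^{-0.94\tau}<1.1.
$$

Lemma B.2(2) completes this part.

(3). For the upper bound, use $Q(G,H)$ with $G$ complete and $H=\{|t-s|<D/2\}$. Its bias is at most $M\delta(D)$. It is a quadratic form in $\varepsilon$ whose matrix has Frobenius norm at most

$$
M^2N\sqrt{TD}/n=M^2\sqrt{D/T}.
$$

The innovations are independent with bounded fourth moments, so the variance is at most $CD/T$. Optimize over $D$.

For the lower bound, let $D_*$ now be the largest $D$ with $\delta(D)\ge\sqrt{D/T}$. As in (A.5), $\varrho_{\rm ord}\le3\sqrt{D_*/T}$. Put $\rho=\sqrt{D_*/T}/10$ and $l=\lceil D_*/2\rceil$. Let $A_2$ be the fixed $T\times T$ matrix with $\lfloor T/l\rfloor$ consecutive diagonal blocks $1_l1_l^\top/l$ and zeros elsewhere. Draw $A_1\sim\mathcal A(\ell_1,1)$.

Use a Gaussian array as before, with cross-covariance $\rho A_2\otimes A_1$ between the first $\ell_1$ rows and the next $3\ell_1$ rows. Then $\beta_1\le\rho\le\delta(D_*)$, and an ordered window of degree $D_*+1$ omits nothing. The law belongs to $\mathcal L_{\rm ord}(\delta)$, and eventually $\sigma^2-1\ge\rho/5$.

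Apply Lemma B.3 with $\mu_k=\rho^{2k}\lfloor T/l\rfloor$, for which $\bar\mu\le0.04$. By Lemma B.2(1), $\chi^2<0.1$. Lemma B.2(2) gives the result. ∎

**Proof of Theorem 2.3.** Since $\|z\|=O_P(\sqrt n)$, inequality (A.1) gives

$$
\max_{W\in\mathcal W_{2D}}|Q_{\widehat z}(W)-Q_z(W)|=o_P(1).
$$

Lemma 2.1 with $\widetilde Q=Q_{\widehat z}$, together with Lemma B.1(1), gives consistency. Asymptotic normality of the leading term was shown in the proof of Theorem 2.1(1). ∎

**Proof of Corollary 2.1.** The weights $w_a=e^\top\Sigma^{-1}\ddot x_a$ are bounded and nonrandom. So $z_a=w_au_a$ satisfies Assumption 1 with a larger $M$, and the linear representation holds exactly.

The difference $u-\widehat u$ is the projection of $u$ onto the span of the row dummies, the column dummies and $\ddot x$. Its squared norm is at most the sum of the squared norms of the three separate projections. By (1.1), these have expectations $O(N)$, $O(T)$ and $O(1)$. Hence $\|\widehat z-z\|^2/n=O_P(1/m)$. Finally, $D^4/m\le D^4r^2\to0$. ∎

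**Proof of Proposition 3.1.** Let $\widehat c_{ij}=T^{-1}\sum_tu_{it}u_{jt}$ and $c_{ij}=E[\widehat c_{ij}]$. Taking $H=I$ and choosing the signs of $G$ shows that

$$
N^{-1}\sum_{(i,j)\in G}|\widehat c_{ij}-c_{ij}|\le\Delta_D
$$

for every graph of degree at most $D$. Let $(G^*,H^*)$ attain $\beta_D$. Optimality of $\check G$ gives

$$
\frac1N\sum_{(i,j)\notin\check G}|c_{ij}|\le\frac1N\sum_{(i,j)\notin G^*}|c_{ij}|+2\Delta_D\le\beta_D+2\Delta_D.
$$

The same argument applies to the columns. By (3.1), $\beta(\check G,\check H)\le2M_1(\beta_D+2\Delta_D)$. Therefore

$$
|Q(\check G,\check H)-\sigma^2|\le2M_1\beta_D+(4M_1+1)\Delta_D.
$$

Use this in place of Lemma 2.1. ∎

**Proof of Proposition 3.2.** The algorithm combines a greedy iteration, in the spirit of Frieze and Kannan (1999), with the exhaustive sampling of Arora, Frieze and Kaplan (2002).

Put $\eta=\epsilon/6$. Fix $D$ with $MD^{-\gamma}\le\eta$, and let $J=\lceil M/\eta\rceil+1$ and $D'=1+JD$. Let $\bar u$ be $u$ clipped to $[-K,K]$, and write $\bar Q=Q_{\bar u}$. By (A.1) and Lemma B.1(1),

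$$
E\max_{W\in\mathcal W_{D'}}|\bar Q(W)-E[Q(W)]|\le CD'^2K^{1-p/2}+o(1).
$$

For a large fixed $K$, this maximum is at most $\eta$ with probability at least $1-\epsilon-o(1)$. Work on that event.

Start from the window of degree one. In each of at most $J$ rounds, find $W'\in\mathcal W_D$ that maximizes $|\bar Q(W\vee W')-\bar Q(W)|$ to within $\eta$. If the value found exceeds $3\eta$, replace $W$ by $W\vee W'$. Otherwise stop. Return the final $\bar Q(W)$.

Each replacement changes $E[Q]$ by more than $\eta$, and so lowers $\beta(W)$ by more than $\eta$. Since $\beta_1\le M$, the stopping condition is met within $J$ rounds. At that point $|\bar Q(W\vee W_D)-\bar Q(W)|\le4\eta$, while $|\bar Q(W\vee W_D)-\sigma^2|\le2\eta$. The error is at most $\epsilon$.

It remains to maximize $\pm\bar Q(G\cup G',H\cup H')$ to within $\eta$, for each sign. Let $H^o=H\cup H'$ at an optimum. By Hoeffding's inequality and a union bound, some list of $k=O(\log N)$ pairs from $H^o$ approximates all $N^2$ averages

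$$
|H^o|^{-1}\sum_{(t,s)\in H^o}\bar u_{it}\bar u_{js}
$$

to within $\eta/(2D'^2)$. Substituting these approximations changes $\bar Q(G\cup G',H^o)$ by at most $\eta/2$, uniformly in $G'$.

Enumerate all $T^{2k}$ lists. For each, choose $G'$ to maximize the approximate objective; the unknown positive factor $|H^o|$ does not affect this choice. Then choose the best $H'$ given $G'$. Both steps are degree-constrained subgraph problems. The best pair found is within $\eta$ of the optimum, and the total cost is $T^{2k}n^{O(1)}$. ∎

## Appendix B

### B.1 Definitions

For $1\le D\le\ell$, let $\mathcal A(\ell,D)$ be the law of the following $\ell\times3\ell$ matrix. Start from zero and fill the rows in order. In each row, repeat this step $D$ times: choose a column uniformly among those that have fewer than $D$ nonzero entries and are unused in that row, and enter $1/D$.

At most $\ell$ columns are ever full, so at least $\ell$ columns are always available. The final row sums equal one and the column sums are at most one. In particular, the spectral norm is at most one.

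A *matching* $F$ is a set of disjoint unordered pairs in $[N]$, possibly empty. Write $i\notin F$ if $i$ is unmatched. Let $\mathcal X$ be a finite set with uniform probability measure, and let $\vartheta=1/(16N)$. For a function $f$ and a symmetric kernel $J$, define a function on $\mathcal X^N$ by

$$
L(f,J)(x_1,\dots,x_N)=\sum_F\ \prod_{\{i,j\}\in F}\vartheta J(x_i,x_j)\prod_{i\notin F}f(x_i).
$$

### B.2 Preliminary Lemmas

**Lemma B.1.** Let $r\le1$.

1. Under Assumption 1, $E[\Delta_D]\le CD^{5/2}r^\omega$, where $\omega=\min(\gamma,p-2,2)/8$.
2. Under Assumption 2, with probability tending to one uniformly over the class, $\Delta_D\le CD^{3/2}r$ for all $D\le\overline D$.

**Lemma B.2.**

1. Let $R$ be a random matrix with $|R|\le1/2$, and let $\widetilde R$ be an independent copy. Let $P_R$ be the centred normal law with covariance $\begin{pmatrix}I&R\\R^\top&I\end{pmatrix}$. Then
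$$
1+\chi^2(E[P_R],P_0)=E\exp\Big(\sum_{k\ge1}\frac1k\operatorname{tr}\{(R\widetilde R^\top)^k\}\Big).
$$
2. Suppose that two priors give mixtures at total variation distance at most $1/5$; this holds if $\chi^2\le0.16$. Suppose also that, with prior probabilities tending to one, they place $\sigma^2$ in two sets more than $2\epsilon_n$ apart. Then the largest probability of an error above $\epsilon_n$ is at least $2/5-o(1)$, uniformly over estimators.

**Lemma B.3.** Let $A\sim\mathcal A(\ell,D)$, and let $V$ be a fixed matrix in the support of this law. For $\mu_k\ge0$ with $\bar\mu=\sum_kk\mu_k<\infty$,

$$
E\exp\Big(\sum_{k\ge1}\frac{\mu_k}k\operatorname{tr}\{(AV^\top)^k\}\Big)\le\exp\big(\bar\mu\,e^{\bar\mu/D^2}\big).
$$

**Lemma B.4.**

1. For $s\in\{1,2\}$ there is a random matching $\pi_s$ with $\Pr(F\subset\pi_s)=(s\vartheta)^{|F|}$ for every matching $F$. Moreover, $2|\pi_1|/N\to_P1/16$ and
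$$
L(f,J)=E\prod_{\{i,j\}\in\pi_s}\Big(f(x_i)f(x_j)+\frac{J(x_i,x_j)}s\Big)\prod_{i\notin\pi_s}f(x_i).
$$
2. If $g$ is a centred Gaussian function with covariance kernel $\Gamma$, then
$$E\,L(1+\sqrt\vartheta\,g,J)=L(1,J+\Gamma).$$
3. If $1+J$ is a probability density on $\mathcal X^2$ and $\int g=0$, then
$$
\int|L(1+\sqrt\vartheta\,g,J)|\le\exp\Big(\frac1{16}\int g^2\Big).
$$

The random matching in part 1 is a special case of the measure of Shearer (1985); its positivity is also tied to the theory of Heilmann and Lieb (1972). Gaussian limits for samples with hidden pairs go back to Bai and Hsing (2005).

### B.3 Proofs of Preliminary Lemmas

**Proof of Lemma B.1.** A signed graph of degree at most $2D$ is specified by listing $2D$ signed neighbours of each vertex, with repetitions allowed. The logarithm of the number of signed windows is therefore at most

$$
2DN\log(2N)+2DT\log(2T)\le4Dnr^2.\tag{B.1}
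$$

(1). Put $K=\lceil r^{-1/4}\rceil$, and let $z$ be $v^K$ clipped to $[-K,K]$. Then

$$
n^{-1}E\|u-z\|^2\le C(K^{-\gamma}+K^{2-p}).
$$

By (A.1), replacing $u$ by $z$ changes $E[\Delta_D]$ by at most $CD^2r^\omega$.

For a fixed signed window, $nQ_z$ is a sum of at most $4D^2n$ terms $\pm z_az_b$, each bounded by $K^2$. Join two terms if an endpoint of one is a $W_K$-neighbour of an endpoint of the other. Each term is joined to at most $16D^2K^2$ terms, including itself. As in Janson (2004), greedy colouring splits the terms into at most $16D^2K^2$ classes, each consisting of independent variables. Hölder's inequality and Hoeffding's lemma give

$$
E\exp\{x(Q_z-E[Q_z])\}\le\exp(32x^2D^4K^6/n)\quad\text{for all real }x.
$$

By (B.1), the expected maximum deviation is at most $CD^{5/2}K^3r\le CD^{5/2}r^{1/4}$.

(2). For a matrix $Z$, the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives

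$$
\Pr\big\{|\varepsilon^\top Z\varepsilon-E[\varepsilon^\top Z\varepsilon]|>C(\|Z\|\sqrt x+|Z|x)\big\}\le2e^{-x},
$$

with $C$ depending only on $M$. Here $Z=B^\top(H\otimes G)B/n$, so $\|Z\|\le2M^2D/\sqrt n$ and $|Z|\le4M^2D^2/n$.

Take $x=5Dnr^2$ and use (B.1). Outside an event of probability $2\sum_{D\ge1}e^{-Dnr^2}\to0$, we have $\Delta_D\le C(D^{3/2}r+D^3r^2)$ for every $D$. Finally, $D^{3/2}r\le3$ for $D\le\overline D$. ∎

**Proof of Lemma B.2.** (1). For centred normal densities with covariances $0\prec\Sigma,\widetilde\Sigma\prec2I$, Gaussian integration gives

$$
\int\frac{p_\Sigma\,p_{\widetilde\Sigma}}{p_I}=\det\{I-(\Sigma-I)(\widetilde\Sigma-I)\}^{-1/2}.
$$

For the stated block matrices this equals $\det(I-R\widetilde R^\top)^{-1}$. Expand its logarithm and average.

(2). Total variation distance is at most $\frac12\sqrt{\chi^2}$. Given an estimator, decide for the prior whose set is nearer to the estimate. The two error probabilities of any test sum to at least $4/5$. Outside events of prior probability $o(1)$, a wrong decision implies an estimation error above $\epsilon_n$. ∎

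**Proof of Lemma B.3.** Let $\Phi(A)$ denote the exponent, and reveal the $\ell D$ entries one at a time. Suppose that the current matrix is $A_0$ and the next entry is placed at $(i,j)$. For $0\le s\le1/D$, put $A_s=A_0+se_ie_j^\top$ and

$$
h_k(s,j)=\frac{d}{ds}\,\frac1k\operatorname{tr}\{(A_sV^\top)^k\}=\big[V^\top(A_sV^\top)^{k-1}\big]_{ji}.
$$

Both $A_s$ and $V$ are nonnegative, with row and column sums at most one. The entries of $V$ are at most $1/D$. Hence

$$
0\le h_k(s,j)\le1/D,\qquad\sum_jh_k(0,j)\le1.
$$

Expanding the matrix power at the first occurrence of the new entry gives

$$
h_k(s,j)=h_k(0,j)+s\sum_{l=1}^{k-1}h_l(0,j)\,h_{k-l}(s,j)\le\sum_{l=1}^kh_l(0,j).
$$

The increment of $\Phi$ is $X=\sum_k\mu_k\int_0^{1/D}h_k(s,j)\,ds$. It lies in $[0,\bar\mu/D^2]$. Since $j$ is uniform on at least $\ell$ columns, the last display shows that the conditional mean of $X$ is at most $\bar\mu/(\ell D)$. Using $e^X\le1+Xe^{\bar\mu/D^2}$,

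$$
E[e^X\mid\text{past}]\le\exp\Big(\frac{\bar\mu\,e^{\bar\mu/D^2}}{\ell D}\Big).
$$

Iterate over the $\ell D$ steps, starting from $\Phi(0)=0$. ∎

**Proof of Lemma B.4.** (1). Put $z=s\vartheta\le1/(8N)$. Let $q_k=\sum_F(-z)^{|F|}$, summed over matchings of $[k]$. Then $q_0=q_1=1$ and

$$
q_k=q_{k-1}-(k-1)z\,q_{k-2}.
$$

Induction gives $q_k\ge q_{k-1}/2>0$ for $1\le k\le N$. Define

$$
\Pr(\pi_s=F)=z^{|F|}q_{N-2|F|}=\sum_{F'\supset F}(-1)^{|F'\setminus F|}z^{|F'|},
$$

where $F'$ ranges over matchings. Inclusion–exclusion gives $\Pr(F\subset\pi_s)=z^{|F|}$. The case $F=\emptyset$ shows that the total mass is one.

The edge indicators are nonpositively correlated in pairs. Thus $\operatorname{Var}(|\pi_1|)\le E|\pi_1|=(N-1)/32$, which gives the stated limit. To obtain the identity, expand the product over $\pi_s$ according to the subset $F$ of pairs that contribute $J/s$, and take expectations.

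(2). For any set $U\subset[N]$, the Gaussian moment formula gives

$$
E\prod_{i\in U}\big(1+\sqrt\vartheta\,g(x_i)\big)=\sum_{F'}\prod_{\{i,j\}\in F'}\vartheta\,\Gamma(x_i,x_j),
$$

where $F'$ ranges over matchings of $U$. Apply this to the vertices unmatched by $F$, and group the terms by $F\cup F'$.

(3). Put $f=1+\sqrt\vartheta\,g$ and $v=\vartheta\int g^2$. Then $\int|f|\le(1+v)^{1/2}\le e^v$.

Let $K_0=1+J/2$, which is a density bounded below by $1/2$. The function $w(x,y)=f(x)f(y)-1$ has $\int w=0$ and $\int w^2=2v+v^2$. By the Cauchy–Schwarz inequality,

$$
\Big(\int|K_0+w|\Big)^2\le\int\frac{(K_0+w)^2}{K_0}\le1+4v+2v^2\le e^{4v}.
$$

In the representation of part 1 with $s=2$, each pair therefore contributes at most $e^{2v}$ to the $L_1$ norm, and each unmatched vertex at most $e^v$. The product is at most $e^{Nv}=\exp(\frac1{16}\int g^2)$. ∎
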